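# ALMOST IRRELEVANT VARIABLES IN RANDOM FORESTS

Claude

*Autonomous unpublished manuscript*

## FROM EXACT ZEROS TO SHARP LIMITS

# ABSTRACT

Louppe [2014] proved that, in asymptotic conditions, totally randomized trees give zero importance to irrelevant variables, and that deleting such variables leaves all other importances unchanged. We determine how far these guarantees extend to a group of variables that jointly adds at most $\varepsilon$ bits about the output to any set of observed inputs.

First, with $p$ inputs, totally randomized trees can credit such a group with order $\sqrt p\,\varepsilon$, and never more. A group that adds only $O(p^{-1/2})$ bits can collect 99% of the importance of a one-bit output, even when all variables are binary. Second, no importance measure that distributes the total information can guarantee less than $(1-o(1))\,\varepsilon\ln p$, and a suitable forest guarantees $(1+\ln p)\,\varepsilon$ for all groups at once.

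Finally, we determine the whole trade-off between these extremes. With $Q$ evaluations of mutual information, $p^{15}\le Q\le 2^p$, the best achievable factor is $\Theta(\sqrt{p/\ln Q}+\ln p)$, and it is achieved by a forest. Totally randomized trees are therefore optimal, up to a factor $O(\sqrt{\ln p})$, among procedures that use polynomially many evaluations.

# 1 INTRODUCTION

In genomics or imaging, importance scores are computed for thousands of dependent variables and then added up over a pathway or a region. A group with a large share of the total is taken to matter. This reading assumes that a group which is never of much use for prediction cannot receive a large share.

The theoretical support for this assumption comes from the study of the Mean Decrease Impurity (MDI) importance by Louppe et al. [2013] and Louppe [2014, Chapter 6]. For an infinite ensemble of fully developed totally randomized trees and an infinite sample, the thesis establishes three properties. Importances sum to the information that the inputs carry about the output (Theorem 6.2). A variable has zero importance exactly when it is irrelevant (Theorem 6.3). Irrelevant variables do not affect the importances of the others (Theorem 6.5).

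The last two properties concern exact irrelevance, which is rare in data. Call a group *almost irrelevant* if, whichever other inputs are observed, the whole group adds little information about the output. Three questions arise:

(a) How much importance can totally randomized trees give to an almost irrelevant group?

(b) How much better can another forest, or any other importance measure, do?

(c) What does an improvement cost?

## 1.1 OUTLINE AND CONTRIBUTIONS

We measure the failure by the worst ratio between the importance of a group and the most information that the group can add. Section 2 gives the definitions and reviews earlier work. Sections 3, 4 and 5 answer the three questions as follows.

| Importance measure | Worst ratio | Where |
|---|---|---|
| Totally randomized trees | $\Theta(\sqrt p)$, also for binary variables | Theorems 3.1, 3.3 |
| Best measure of any kind | $(1+o(1))\ln p$ | Theorems 4.1, 4.3 |
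| Best forest | $(1+o(1))\ln p$ | Theorems 4.1, 4.3 |
| Best measure, or best forest, using $Q$ evaluations | $\Theta(\sqrt{p/\ln Q}+\ln p)$ | Theorem 5.4 |

We also show that deleting one almost irrelevant variable can move nearly all the importance from one half of the inputs to the other (Proposition 3.2). The main new tool is Lemma 4.2, which builds a forest by delaying variables at random. It supplies the upper bounds in the last three rows.

# 2 BACKGROUND

> **Outline.** Section 2.1 defines importances and the relevance of a group. Section 2.2 reduces the construction of distributions to that of set functions. Section 2.3 discusses earlier work.

## 2.1 IMPORTANCES AND RELEVANCE

Let $X_1,\dots,X_p$ and $Y$ be categorical variables, and let $V=\{1,\dots,p\}$. Information is measured in bits. The set function
$$f(B)=I(X_B;Y),\qquad B\subseteq V,$$
is nondecreasing, with $f(\emptyset)=0$. For $w\in\mathbb R^p$ we write $w(S)=\sum_{j\in S}w_j$. An *importance vector* is any $w$ with $w(V)=f(V)$.

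**Definition 2.1.** *The* relevance *of a group $S\subseteq V$ is*
$$\mathrm{Rel}(S)=\max_{B\subseteq V\setminus S} I(X_S;Y\mid X_B)=\max_{B\subseteq V\setminus S}\,[f(B\cup S)-f(B)].$$

By monotonicity,
$$|f(B)-f(B')|\le \mathrm{Rel}(S)\quad\text{whenever }B\setminus S=B'\setminus S. \tag{2.1}$$
By the chain rule, $\mathrm{Rel}(S)=0$ exactly when all members of $S$ are irrelevant in the sense of Louppe [2014, Definition 6.3].

An ordering of $V$ defines a tree that splits exhaustively on the first variable at the root, on the second at the next level, and so on. In this tree the MDI importance of $X_j$ is $f(B\cup\{j\})-f(B)$, where $B$ is the set of predecessors of $j$. An *ordered forest* is a distribution over orderings, and $\mathrm{Imp}_j$ is the expectation of this difference. The uniform distribution gives the importances of totally randomized trees [Louppe, 2014, Theorem 6.1].

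For $x\in[0,1]^p$, let $\mu_x$ be the law of a random set containing each $j$ independently with probability $x_j$. The multilinear extension [Owen, 1972] and its derivatives are
$$F(x)=\mathbb E_{B\sim\mu_x}\{f(B)\},\qquad \partial_jF(x)=\mathbb E_{B\sim\mu_x}\{f(B\cup\{j\})-f(B\setminus\{j\})\}.$$
Suppose the variables are sorted by independent arrival times with absolutely continuous distribution functions $x_j(t)$. Conditioning on the arrival time of $j$ gives
$$\mathrm{Imp}_j=\int x_j'(t)\,\partial_jF(x(t))\,dt. \tag{2.2}$$

## 2.2 FROM SET FUNCTIONS TO DISTRIBUTIONS

The following fact is known from secret sharing [Benaloh and Leichter, 1988; Farràs et al., 2017]. We recall the construction because we use its form later.

**Lemma 2.1.** *Let $f$ be nondecreasing, with $f(\emptyset)=0$ and $f(V)=1$. There are categorical inputs and a uniform bit $Y$ such that $I(X_B;Y)=f(B)$ for all $B$.*

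*Proof.* Draw a uniform number in $(0,1]$, independent of $Y$, and round it up to the next value $\Theta$ taken by $f$. For each set $A$ with $f(A)\ge\Theta$, independently, draw uniform bits $(Z_{A,j})_{j\in A}$ conditioned to sum to $Y$ modulo 2. Let $X_j$ consist of $\Theta$ and the bits $Z_{A,j}$ for $A\ni j$.

Given $\Theta$, the vector $X_B$ determines $Y$ if $f(B)\ge\Theta$. Otherwise $B$ contains none of the sets $A$, and $X_B$ is independent of $Y$. Hence $I(X_B;Y)=P(\Theta\le f(B))=f(B)$. □

## 2.3 EARLIER WORK

**Sutera et al. [2021]; Covert et al. [2020]:** The importances of totally randomized trees are the Shapley values of $f$, as are the SAGE importances of the Bayes model under logarithmic loss. Section 3 therefore applies to SAGE as well. Ordered forests correspond to the random-order values of Weber [1988].

**Catav et al. [2021]:** For a single variable, $\mathrm{Rel}(\{j\})$ is their marginal contribution importance. It bounds the Shapley value of $j$, which gives $\mathrm{Imp}(S)\le|S|\,\mathrm{Rel}(S)$.

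**Ma and Tourani [2020]; Fryer et al. [2021]; Zheng and Raskutti [2026]:** Shapley values can favor variables that are useless given all the others. Such variables earn their score by being informative in some other context, whereas our groups are almost useless in every context. Raskutti et al. [2026] compare several notions of null importance.

**Lovász [1975]; Dobzinski [2007]; Bhawalkar and Roughgarden [2011]:** Integral and fractional set covers differ by a logarithmic factor, and so do subadditive and fractionally subadditive functions. Since $\mathrm{Rel}$ is subadditive, the logarithmic answer for *arbitrary* vectors follows from these ideas, and Theorem 4.1 is a translation of the set cover gap. These works do not show that the importances of a forest can meet the bound, nor what is possible with limited access to $f$.

# 3 TOTALLY RANDOMIZED TREES

> **Outline.** Section 3.1 makes Louppe's Theorems 6.3 and 6.5 quantitative. Section 3.2 shows that both resulting bounds have the right order. Section 3.3 gives an example with binary variables. Throughout, $\mathrm{Imp}$ refers to the uniform ordering.

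## 3.1 AN UPPER BOUND

Let $\mathrm{Imp}^{-S}$ denote the importances after deleting $S$, extended by zero on $S$. The next proof is the usual Cauchy–Schwarz argument for influences [O'Donnell, 2014].

**Theorem 3.1.** *For all $S,T\subseteq V$,*
$$\sum_{j\in T}\big|\mathrm{Imp}_j-\mathrm{Imp}_j^{-S}\big|\le\frac\pi2\sqrt{|T|}\;\mathrm{Rel}(S).$$
*In particular, $\mathrm{Imp}(S)\le\frac\pi2\sqrt{|S|}\,\mathrm{Rel}(S)$.*

*Proof.* Put $\varepsilon=\mathrm{Rel}(S)$ and $h(B)=f(B)-f(B\setminus S)\in[0,\varepsilon]$. The importances of $B\mapsto f(B\setminus S)$ are $\mathrm{Imp}^{-S}$. Let $B_t$ contain each variable independently with probability $t$. Equation 2.2, with uniform arrival times, gives
$$\mathrm{Imp}_j-\mathrm{Imp}^{-S}_j=\int_0^1\frac{\mathbb E\{(h(B_t)-\varepsilon/2)\,(1(j\in B_t)-t)\}}{t(1-t)}\,dt.$$
Multiply each equation by the sign of its left side and sum over $j\in T$. A signed sum of the variables $1(j\in B_t)-t$ has variance $|T|\,t(1-t)$. The resulting integrand is therefore at most $\frac\varepsilon2\sqrt{|T|/(t(1-t))}$, whose integral is $\frac\pi2\sqrt{|T|}\,\varepsilon$. □

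> **Independent inputs.** If the inputs are independent, then $I(X_j;Y\mid X_B)=H(X_j)-H(X_j\mid Y,X_B)$ increases with $B\not\ni j$. Moving $S$ to the end of an ordering can only increase its importance, so $\mathrm{Imp}(S)\le\mathrm{Rel}(S)$. The effects below are thus due to dependence between inputs.

## 3.2 THE EFFECT OF A SINGLE VARIABLE

**Proposition 3.2.** *For every $\eta\in(0,1/10)$ there is a constant $C$ such that, for all large $n$, some distribution on $p=2n+1$ inputs has the following properties. The inputs are partitioned as $R\cup R'\cup\{z\}$ with $|R|=|R'|=n$, and*

- *$Y$ is a uniform bit determined by $X_R$;*
- *$\mathrm{Rel}(\{z\})\le\mathrm{Rel}(R'\cup\{z\})\le C/\sqrt p$;*
- *$\mathrm{Imp}(R')\ge1-5\eta$, while $\mathrm{Imp}^{-\{z\}}(R')=0$.*

*Proof.* Let $k=\lceil\sqrt{2n\ln(2/\eta)}\rceil$. For a set $B$, write $a=|B\cap R|$ and $b=|B\cap R'|$, and define
$$u(B)=\begin{cases}a&\text{if }z\notin B,\\ \operatorname{median}(a,\;b+k,\;a+2k)&\text{if }z\in B.\end{cases}$$
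Let $\psi$ be $0$ up to $(1-2\eta)n$, be $1$ from $(1-\eta)n$ on, and be linear in between. Apply Lemma 2.1 to the nondecreasing function $f=\psi\circ u$, for which $f(R)=1$. Since $a\le u\le a+2k$, we have $\mathrm{Rel}(R'\cup\{z\})\le 2k/(\eta n)$. Without $z$, the function $f$ depends only on $a$, so $\mathrm{Imp}^{-\{z\}}(R')=0$.

In a uniform ordering, the reflection principle bounds the probability that some prefix has $|a-b|\ge k$ by
$$2\binom{2n}{n-k}\Big/\binom{2n}{n}\le2e^{-k^2/(2n)}\le\eta.$$
For large $n$, more than $2(1-3\eta)n$ variables precede $z$ with probability at most $4\eta$.

Suppose neither event occurs. Just after $z$ arrives, $u\le(1-3\eta)n+5k/2\le(1-2\eta)n$, so $f$ is still zero. From then on $u=b+k$, so $f$ increases only at variables of $R'$. This ordering gives importance $1$ to $R'$. □

By symmetry, every variable of $R'$ outranks every variable of $R$. Deleting $X_z$ reverses all these comparisons.

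## 3.3 BINARY VARIABLES

Lemma 2.1 produces variables with many categories. We now obtain the factor $\sqrt p$ with binary variables, for which multiway splits are the ordinary binary splits.

**Theorem 3.3.** *For every $\eta\in(0,1/10)$ there is a constant $C$ such that, for all large $p$, there are $p$ binary inputs, a uniform bit $Y$ and a group $S$ with $\mathrm{Rel}(S)\le C/\sqrt p$ and $\mathrm{Imp}(S)\ge1-7\eta$.*

*Proof.* The output will be an unknown in a linear system of random size. The group $S$ supplies only $O(\sqrt p)$ useful equations, but it releases them just as the system is about to become solvable.

*Construction.* Fix integers $c$ and $s$ with $2^{-c}\le\eta$ and $s\ge2c/\eta$. Let $n$ be large and $k=\lceil\sqrt{n/\eta}\rceil+c$. Linear algebra is over $\mathbb F_2$.

Draw $\Theta$ uniformly from $\{1,\dots,n\}$. Let $U_0,\dots,U_{\Theta-1}$ be independent uniform bits, let $U_\Theta=1$, and let $U_{\Theta+1}=\dots=U_n=0$. Set $Y=U_{\Theta-1}$, which is independent of $\Theta$. Put
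$$m=(s+1)(\Theta-k),\qquad d=\max(0,m-\Theta).$$
Let $U'\in\mathbb F_2^{sn}$ consist of $d$ fresh uniform bits followed by zeros.

Let $A$ be a matrix with columns $0,\dots,n$ and rows indexed by $R\cup W$, where $|R|=n$ and $|W|=2k$. Put $Z=AU$. Let $A'$ be an $sn\times(2k+sn)$ matrix. The inputs are:

- the group $R$, consisting of the bits $Z_R$;
- the group $S_1$, consisting of the bits $A'(Z_W,U')$;
- the group $S_2$, consisting of $\lceil\sqrt n\rceil$ copies of each binary digit of $\Theta$.

Set $S=S_1\cup S_2$. There are $(s+1)n+o(n)$ inputs. Other values of $p$ are reached by adding independent noise bits. We draw $A$ and $A'$ uniformly and show that some fixed choice works.

*The relevance is small.* A random $b\times b$ matrix has a kernel of dimension at least $r$ with probability at most $4\cdot2^{r(b-r)}2^{-br}=4\cdot2^{-r^2}$, by a union bound over $r$-dimensional subspaces. For a set of rows, call a column a *pivot* if its restriction to those rows is not spanned by the earlier columns. Take $r=\lceil\sqrt{2n}\rceil$. With probability $1-o(1)$,

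$(\ast)$ for every $B\subseteq R$, at most $r$ of the columns $0,\dots,|B|-1$ are not pivots for $B$.

Assume $(\ast)$ and fix $B\subseteq R$ of size $b$. Given $\Theta$, the vector $Z_{B\cup W}$ is independent of $Y$ unless $\Theta-1$ is a pivot for $B\cup W$. There are at most $b+2k$ such pivots. Data processing gives
$$f(B\cup S)\le I(Z_{B\cup W},\Theta;Y)\le(b+2k)/n. \tag{3.1}$$

To bound $f(B)$ from below, expand $Z_B$ in the pivot columns for $B$. Let $L$ be the largest index with a nonzero coefficient, with $L=-1$ if $Z_B=0$. Let $N(i,\theta)$ count the pivots in $[i,\theta)$. If $\Theta$ is a pivot, then $L=\Theta$. Otherwise $Z_B$ is uniform on the span of the earlier pivots, and $L$ equals a given pivot $i<\Theta$ with probability $2^{-N(i,\Theta)}$.

Call $\theta\in\{1,\dots,b-1\}$ *good* if $\theta$ and $\theta-1$ are both pivots. There are at least $b-1-2r$ good values. Let $E$ indicate that $\Theta$ is good. When $E=1$, the coefficient of column $L-1$ equals $Y$. Hence
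$$H(Y\mid Z_B)\le H(E\mid L)+P(E=0).$$
The probability $P(E=1,L=i)$ is $1/n$ for good $i$ and zero otherwise. For good $i$,
$$n\,P(E=0,L=i)\le\sum_{\substack{i<\theta<b\\ \theta\text{ not a pivot}}}2^{-N(i,\theta)}+n\,2^{-N(i,b)}.$$
The entropy of a Bernoulli($q$) variable is at most $2\sqrt{q(1-q)}$. For fixed $\theta$, the counts $N(i,\theta)$ over pivots $i<\theta$ are distinct positive integers, and $\sum_{l\ge1}2^{-l/2}<5/2$. By subadditivity of the square root,
$$H(E\mid L)\le2\sum_i\sqrt{P(E=1,L=i)\,P(E=0,L=i)}\le5(r+\sqrt n)/n.$$
Thus $f(B)\ge(b-1-7r-5\sqrt n)/n$. Together with Equation 3.1, this gives $\mathrm{Rel}(S)=O(n^{-1/2})$.

*The importance is large.* Draw a uniform ordering, and condition on a value $\Theta\ge\eta n$. For large $n$, we have $d=m-\Theta$, and each input in $R\cup S_1$ is a constant plus a linear form in the $m$ free bits of $(U,U')$.

Let $a_\pm$ count the members of $R$ among the first $m\pm c$ variables of $R\cup S_1$. These counts are hypergeometric, with means $\Theta-k\pm c/(s+1)$ and variances at most $n/4$. By Chebyshev's inequality, except with probability $\eta/2$,
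$$a_-\le\Theta-c,\qquad a_+\ge\Theta-2k+c.$$
Fix such an ordering and consider the randomness of the matrices.

Given $\Theta$, the first $m-c$ forms determine $Y$ only if some of them sum to $U_{\Theta-1}$. A sum using only $R$ does so with probability $2^{-\Theta}$. A sum using both groups does so with probability $2^{-m}$. A sum using only $S_1$ can do so only if the forms of $W$ span $U_{\Theta-1}$. The total probability is at most
$$2^{a_--\Theta}+2^{-c}+2^{2k-\Theta}\le2\eta+o(1).$$

The first $m+c$ forms fail to determine $Y$ only if they all vanish at some $(u,u')$ with $u\ne0$. Distinguish whether or not $(A_Wu,u')=0$. The expected number of such points is at most
$$2^m2^{-(m+c)}+2^{\Theta-a_+-2k}\le2\eta.$$

Positions $m-c+1,\dots,m+c$ of $R\cup S_1$ contain a member of $R$ with probability at most $2c/(s+1)\le\eta$. With probability $1-o(1)$, every digit of $\Theta$ appears before position $m-c$. Indeed, with uniform arrival times, that position is reached after time $\eta/2$ with probability $1-o(1)$, and a given digit is missing at that time with probability at most $(1-\eta/2)^{\sqrt n}$.

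Outside these events, the branch reaches a node where $\Theta$ is known, $Y$ is uniform, and a split on $S_1$ determines $Y$. That split decreases the impurity by one bit. All other nodes have nonnegative impurity decreases. Since $P(\Theta<\eta n)\le\eta$, the average of $\mathrm{Imp}(S)$ over the matrices is at least $1-6.5\eta-o(1)$. As $\mathrm{Imp}(S)\le1$, some matrices satisfy both $(\ast)$ and $\mathrm{Imp}(S)\ge1-7\eta$. □

# 4 THE BEST POSSIBLE FOREST

> **Outline.** Section 4.1 shows that every importance measure loses a factor close to $\ln p$. Section 4.2 constructs a forest that loses at most $1+\ln p$.

## 4.1 A LOWER BOUND FOR ALL IMPORTANCE MEASURES

**Theorem 4.1.** *Let $p$ be large and $\ell=\lceil\ln p\rceil$. There is a distribution with $f(V)=1$ for which every importance vector $w$ has a group $S$ satisfying*
$$w(S)\ge\frac1{\ell+2}\qquad\text{and}\qquad w(S)\ge(\ln p-4\ln\ell-2)\,\mathrm{Rel}(S).$$

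*Proof.* Let $k=\lfloor\ell(\ln p-4\ln\ell)\rfloor$ and $m=(\ell+2)k<\ell^4$. Form groups $S_1,\dots,S_m$ by placing each variable, independently, in a uniformly chosen set of $k$ groups. A variable avoids $k$ specified groups with probability at least
$$\Big(1-\frac{k}{m-k}\Big)^k=(1+1/\ell)^{-k}\ge e^{-k/\ell}\ge\ell^4/p.$$
Some $k$ groups cover $V$ with probability at most $2^me^{-\ell^4}<1$. Fix an outcome in which no $k$ groups do.

Let $\mathrm{cov}(B)$ be the least number of groups covering $B$, and apply Lemma 2.1 to $f=\mathrm{cov}/\mathrm{cov}(V)$. Adding $S_i$ raises $\mathrm{cov}$ by at most one, so $\mathrm{Rel}(S_i)\le1/(k+1)$. Every variable lies in exactly $k$ groups, so some $S_i$ has $w(S_i)\ge k/m=1/(\ell+2)$. Finally, $(k+1)/(\ell+2)\ge\ln p-4\ln\ell-2$. □

## 4.2 FORESTS WITH DELAYED VARIABLES

A single group is easy to handle: placed last, it receives at most its relevance. The difficulty is to handle all $2^p$ overlapping groups with one forest. We do so by delaying variables by correlated random amounts.

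Let $\Phi(t)=\sin^2t$ on $[0,\pi/2]$, with $\Phi=0$ before and $\Phi=1$ after. Fix $\delta>0$ and $\rho>24$, and let
$$\mathcal D=\Big\{y\in[0,\infty)^p:\ \sum_jy_j^4\le\rho p\Big\}.$$
For $y\in\mathcal D$, sort the variables by $T_j+\delta y_j$, where the $T_j$ are independent with distribution function $\Phi$. We call this a *delayed forest* and denote its importances by $\mathrm{Imp}^y$. Variable $j$ has arrived by time $t$ with probability $x_j(t,y)=\Phi(t-\delta y_j)$.

Write $y^S$ for $y$ with its coordinates in $S$ set to zero. Define the *local relevance*
$$\mathrm{Loc}(S)=\sup_{t\ge0,\ y\in\mathcal D}\big[F(x(t,y^S))-F(x(t,y))\big].$$
The two random sets involved can be coupled to agree outside $S$. Equation 2.1 and monotonicity therefore give $0\le\mathrm{Loc}(S)\le\mathrm{Rel}(S)$.

**Lemma 4.2.** *Some finite mixture of delayed forests satisfies, for every nonempty $S$,*
$$\mathrm{Imp}(S)\le u(S):=\frac{\frac{\pi}{2\delta}+1+\ln|S|}{1-24/\rho}\;\mathrm{Loc}(S).$$

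The proof uses a smoothed form of the extension of Lovász [1983] as a potential. Its exponential clocks are related to the rounding method of Buchbinder et al. [2013].

*Proof.* The convex hull of $\{\mathrm{Imp}^y:y\in\mathcal D\}$ is compact. By the minimax theorem, it suffices to fix a probability distribution $(\lambda_S)$ on nonempty groups and to prove
$$m:=\min_{y\in\mathcal D}\sum_S\lambda_S\,\mathrm{Imp}^y(S)\le\sum_S\lambda_Su(S). \tag{4.1}$$
Put $v_j=\sum_{S\ni j}\lambda_S$. The quantity being minimized is then $\sum_jv_j\,\mathrm{Imp}^y_j\ge0$.

*A potential.* Define
$$G(y)=\frac1\delta\int_0^\infty\big[f(V)-F(x(t,y))\big]\,dt.$$
This function is continuously differentiable and bounded on $\mathcal D$. By Equation 2.2,
$$\frac{\partial G}{\partial y_j}(y)=\int_0^\infty\Phi'(t-\delta y_j)\,\partial_jF(x(t,y))\,dt=\mathrm{Imp}^y_j. \tag{4.2}$$
The vectors $x(t,y)$ and $x(t,y^S)$ coincide once $t\ge\pi/2+\delta\max_{j\in S}y_j$. Hence
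$$G(y)-G(y^S)\le\Big(\frac\pi{2\delta}+\max_{j\in S}y_j\Big)\mathrm{Loc}(S). \tag{4.3}$$

*A process of delays.* Start at $y(0)=0$. Let $y(\tau)$ move with velocity $v$ while $\sum_jy_j^4<\rho p$, and rest when equality holds. Give each group $S$ an independent Poisson clock of rate $\lambda_S$. When this clock rings, replace $y$ by $y^S$. The process stays in $\mathcal D$.

Coordinate $j$ grows at speed at most $v_j$ and is reset at rate $v_j$. Thus $P(y_j(\tau)>a)\le e^{-a}$ for all $a,\tau\ge0$. It follows that
$$\mathbb E\Big\{\max_{j\in S}y_j(\tau)\Big\}\le\int_0^\infty\min(1,|S|e^{-a})\,da=1+\ln|S|.$$
It also follows that $\mathbb E\{\sum_jy_j(\tau)^4\}\le24p$. By Markov's inequality, the process is moving at time $\tau$ with probability at least $1-24/\rho$.

*Balance.* While the process moves, $G$ increases at rate at least $m$, by Equation 4.2. Resets decrease $G$ at the expected rate $\sum_S\lambda_S\mathbb E\{G(y(\tau))-G(y(\tau)^S)\}$, which Equation 4.3 controls. Therefore
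$$\frac{\mathbb E\{G(y(\tau))\}-G(0)}{\tau}\ge\Big(1-\frac{24}\rho\Big)m-\sum_S\lambda_S\Big(\frac\pi{2\delta}+1+\ln|S|\Big)\mathrm{Loc}(S).$$
Since $G$ is bounded, the left side tends to zero as $\tau\to\infty$. This proves Equation 4.1. □

**Theorem 4.3.** *For every distribution there is an ordered forest whose MDI importances satisfy*
$$\mathrm{Imp}(S)\le(1+\ln|S|)\,\mathrm{Rel}(S)\qquad\text{for all nonempty }S\subseteq V.$$

*Proof.* Apply Lemma 4.2, bound $\mathrm{Loc}$ by $\mathrm{Rel}$, and let $\delta,\rho\to\infty$. Distributions over the $p!$ orderings form a compact set, so a subsequence of the forests converges. Its limit satisfies the inequalities. □

Together with Theorem 4.1, this shows that restricting attention to forests costs nothing, even in the leading constant.

> **Keeping the exact guarantees.** Apply Theorem 4.3 to the $r$ relevant variables alone, mix the result with their uniform ordering using weight $1/\sqrt r$ on the latter, and place the irrelevant variables last. By Theorem 3.1, the factor grows by at most $\pi/2$. The resulting importances have all three properties of Louppe's Theorems 6.2, 6.3 and 6.5.

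# 5 COMPLEXITY ANALYSIS

> **Outline.** The forest of Theorem 4.3 may depend on all $2^p$ values of $f$. Section 5.1 limits what any procedure can achieve with fewer values. Section 5.2 matches this limit with a forest.

A *query* returns the exact value $f(B)=I(X_B;Y)$ for a chosen set $B$. Procedures access the distribution only through queries. They may be randomized and adaptive, and other computation is free.

**Definition 5.1.** *$D(p,Q)$ is the infimum of the numbers $D$ for which some procedure, on every distribution with $p$ inputs, makes at most $Q$ queries and returns an importance vector $w$ such that, with probability at least $2/3$,*
$$w(S)\le D\,\mathrm{Rel}(S)+f(V)/p\qquad\text{for all }S\subseteq V.$$

The additive term allows for a finite number of trees. Suppose we sample $2p^3$ trees from an ordered forest and compute their MDI importances, using $2p^4$ queries. By Hoeffding's inequality,
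$$P\big(\text{some group exceeds its expected importance by more than }f(V)/(2p)\big)\le2^pe^{-p}. \tag{5.1}$$
For large $p$, totally randomized trees thus give $D(p,2p^4)\le\frac\pi2\sqrt p$.

## 5.1 A LOWER BOUND

We hide a random group inside a function that looks symmetric, a technique from value-query lower bounds [Mirrokni et al., 2008; Svitkina and Fleischer, 2011].

**Theorem 5.1.** *For every procedure that makes at most $Q$ queries and returns an importance vector $w$, there are a distribution with $f(V)=1$ and a group $S$ such that*
$$\mathrm{Rel}(S)\le\sqrt{\frac{8\ln(16(Q+1))}{p}}\qquad\text{and}\qquad P\big(w(S)\ge1/2\big)\ge3/8.$$

*Proof.* Let $R$ contain each variable independently with probability $1/2$, and put $S=V\setminus R$. With $k=\sqrt{2p\ln(16(Q+1))}$, define
$$f_R(B)=\frac1p\operatorname{median}\big(2|B\cap R|-k,\ |B|,\ 2|B\cap R|+k\big).$$
This function is nondecreasing, vanishes at $\emptyset$, and has $\mathrm{Rel}(S)\le2k/p$.

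Run the procedure on $f_0(B)=|B|/p$. Its queries and its output $w$ are independent of $R$. For a fixed $B$, Hoeffding's inequality gives $P(f_R(B)\ne f_0(B))\le2e^{-k^2/(2p)}$. With probability at least $7/8$, the two functions therefore agree on $V$ and on all the queries. In that case the run on $f_R$, with the same random choices, returns the same $w$.

Since $R$ and $S$ have the same law and $w(V)=1$, we have $w(S)\ge1/2$ with probability at least $1/2$. Both events hold with probability at least $3/8$. Fix an $R$ for which their conditional probability is at least $3/8$. Then $f_R(V)=1$, and Lemma 2.1 applies. □

> **Guided trees.** The bound covers trees that split on the best of $K$ random variables [Louppe, 2014, Section 6.4.3], for any $K$ and with random tie-breaking. In the distribution of Lemma 2.1, the impurity decrease of $X_j$ is $f(\{j\})$ at the root, and $1(f(B)<\Theta\le f(B\cup\{j\}))$ after the variables of $B$ have been used. These comparisons are unchanged if $\Theta$ is replaced by the uniform number that defines it. A random branch can thus be grown with at most $p^2$ queries. Let $w$ be the indicator vector of the variable that makes $f$ reach $\Theta$. Its expectation is the MDI vector. For each $K$, some group of relevance $O(\sqrt{\ln p/p})$ therefore receives importance at least $3/8$.

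## 5.2 A MATCHING FOREST

When $\delta$ is small, the sets visited by delayed forests are not too unlikely under the uniform ordering. One sample then suffices to evaluate all delayed forests. Let
$$\mu(B)=\frac1{(p+1)\binom p{|B|}}$$
be the law of a uniformly chosen prefix of a uniform ordering.

**Lemma 5.2.** *Let $\rho=48$ and $\delta\le\pi/4$. For every $t\ge0$ and $y\in\mathcal D$, the vector $x=x(t,y)$ satisfies*
$$\sum_B\frac{\mu_x(B)^2}{\mu(B)}\le(p+1)\exp(6272\,p\delta^2).$$

*Proof.* Write $x_j=\sin^2\alpha_j$, where $\alpha_j$ is the point of $[0,\pi/2]$ nearest to $t-\delta y_j$. Let $\beta$ be the point of $[\delta,\pi/2-\delta]$ nearest to $t$, and put $q=\sin^2\beta$. Then $|\alpha_j-\beta|\le d_j:=\delta(1+y_j)$, and
$$|x_j-q|=|\sin(\alpha_j-\beta)\sin(\alpha_j+\beta)|\le d_j(\sin2\beta+d_j).$$
Since $q(1-q)=\frac14\sin^22\beta$ and $\sin2\beta\ge\delta$,
$$\frac{(x_j-q)^2}{q(1-q)}\le4\delta^2(1+y_j)^2(2+y_j)^2\le128\,\delta^2(1+y_j^4).$$
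Binomial probabilities are at most one, so $\mu(B)\ge q^{|B|}(1-q)^{p-|B|}/(p+1)$. The sum in the lemma is therefore at most
$$(p+1)\prod_j\Big(1+\frac{(x_j-q)^2}{q(1-q)}\Big)\le(p+1)\exp(128\cdot49\,p\delta^2).\qquad\square$$

**Theorem 5.3.** *Let $p$ be large and $p^{15}\le Q\le2^p$. With at most $Q$ queries, one can construct a forest of $2p^3$ trees and compute its MDI importances $w$ so that, with probability $1-o(1)$, all groups satisfy*
$$w(S)\le D\,\mathrm{Rel}(S)+f(V)/p,\qquad\text{where }D=112\pi\sqrt{p/\ln Q}+2+2\ln p.$$

*Proof.* Query $f(V)$. If it is zero there is nothing to prove, so rescale to $f(V)=1$. Take
$$\rho=48,\qquad\delta=\tfrac1{112}\sqrt{\ln Q/p},\qquad\gamma=\frac1{24p^2}.$$
The factor in Lemma 4.2 is at most $D$, and $D\le p$ for large $p$. The bound of Lemma 5.2 equals $(p+1)\sqrt Q$.

*Estimation.* Let $\mathcal X=\{x(t,y):t\ge0,\ y\in\mathcal D\}$. Divide $[0,1]^p$ into cubes of side $\gamma/p$, and choose one point of $\mathcal X$ in each cube that meets $\mathcal X$. There are $e^{O(p\ln p)}$ chosen points. The functions $F,\partial_1F,\dots,\partial_pF$ are multilinear with values in $[0,1]$, so each varies by at most $\gamma$ within a cube.

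Draw $B\sim\mu$, and query $B$ and the $p$ sets that differ from it in one element. Multiplying $f(B)$ and $f(B\cup\{j\})-f(B\setminus\{j\})$ by $\mu_x(B)/\mu(B)$ gives unbiased estimates of $F(x)$ and $\partial_jF(x)$. By Lemma 5.2, their variances are at most $(p+1)\sqrt Q$.

The mean of $\lceil4(p+1)\sqrt Q/\gamma^2\rceil$ independent estimates is within $\gamma$ of its target with probability at least $3/4$. Take the median of $O(p\ln p)$ such means, using the same sampled sets for all chosen points. By Hoeffding's inequality and a union bound, all medians are within $\gamma$ of their targets with probability $1-o(1)$. We then know all $p+1$ functions within $2\gamma$ throughout $\mathcal X$. This step uses $O(p^7\ln p\,\sqrt Q)$ queries.

*Choice of the forest.* Substituting the estimates in Equation 4.2 gives every $\mathrm{Imp}^y_j$ within $2\gamma$. Since $y^S\in\mathcal D$ whenever $y\in\mathcal D$, we also obtain every $\mathrm{Loc}(S)$ within $4\gamma$. Denote these estimates by hats. By Lemma 4.2, some finite mixture of delayed forests satisfies
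$$\widehat{\mathrm{Imp}}(S)\le D\,\widehat{\mathrm{Loc}}(S)+2p\gamma+4D\gamma\qquad\text{for all }S.$$
Choose any such mixture, which requires no further query. (If estimation has failed and none exists, use the uniform ordering.) When estimation succeeds, the true importances of the chosen mixture satisfy
$$\mathrm{Imp}(S)\le D\,\mathrm{Loc}(S)+4p\gamma+8D\gamma\le D\,\mathrm{Rel}(S)+\frac1{2p}.$$
Finally, sample $2p^3$ trees from the mixture and apply Equation 5.1. The total number of queries is $O(p^7\ln p\,\sqrt Q)$, which is at most $Q$ for large $p$. □

**Theorem 5.4.** *For all large $p$ and all $Q$ with $p^{15}\le Q\le2^p$,*
$$D(p,Q)=\Theta\Big(\sqrt{\frac p{\ln Q}}+\ln p\Big),$$
*with absolute constants.*

*Proof.* The upper bound is Theorem 5.3. Theorem 5.1 gives the lower bound $\Omega(\sqrt{p/\ln Q})$, because $3/8>1/3$. Theorem 4.1 gives the lower bound $\Omega(\ln p)$. In both cases the offending group has importance at least $1/(\ln p+3)$, so the additive term $1/p$ does not affect the order. □

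In particular, for fixed $0<\alpha<1/2$, lowering the factor from $\sqrt p$ to $p^{1/2-\alpha}$ takes $\exp(\Theta(p^{2\alpha}))$ queries.

> **Deleting variables.** Suppose that deleting $S$ changes the remaining scores of an importance measure by at most $D\,\mathrm{Rel}(S)$ in total. The scores sum to $f(V)$ before and to $f(V\setminus S)$ after, so $w(S)\le(D+1)\,\mathrm{Rel}(S)$. Theorems 4.1 and 5.1 therefore also limit quantitative versions of Louppe's Theorem 6.5.

# 6 CONCLUSIONS

For an output of one bit, the irrelevance guarantees of totally randomized trees hold approximately for every group of relevance $o(p^{-1/2})$, and they can fail almost completely at order $p^{-1/2}$. A forest adapted to the distribution keeps the importance of a group small up to relevance $o(1/\ln p)$, and no importance measure has a better worst-case ratio to first order. Theorem 5.4 gives the number of queries needed for each intermediate guarantee.

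Apart from Theorem 3.3, the numbered results use only the monotonicity of $f$ and the construction of Lemma 2.1, in which the output is either known or uniform at each node. They therefore hold, after rescaling, for the Gini index and for variance.

Our statements are worst-case and concern an infinite sample, and Theorem 5.3 bounds queries but not running time. Two questions remain open. The first is whether some forest, given unlimited queries, is also stable under deletion of variables with a polylogarithmic factor. The second is which forms of dependence between inputs, beyond independence, keep the factor of totally randomized trees bounded.
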